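\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclarePairedDelimiter\norm\lVert\rVert
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{Necessary and sufficient conditions for root $NT$ estimation of clustered panel models with misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
We consider panel regressions with $N$ units, $T$ periods, latent groups and unit-specific error variances that may diverge. Dzemski and Okui (2021) prove root $NT$ asymptotic normality of \emph{kmeans} in the intercept model when $o(\sqrt{N/T})$ units are hard to classify. We extend their theorem to regressions with serially dependent, finite-variance errors. Under anti-concentration and weak cross-sectional dependence, we replace their condition by one that is necessary and sufficient. We then construct an estimator that is asymptotically equivalent to generalized least squares with known groups and variances, even if most units cannot be classified. For $\log N=o(T)$ and groups of comparable size, the root $NT$ rate is uniformly attainable if and only if the harmonic mean of the error variances is bounded in every group.

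\vspace{4mm}
\textit{Keywords:} Panel data, latent groups, kmeans, misclassification bias, heteroscedasticity, efficiency.

\textit{JEL codes:} C23, C33, C38
\end{abstract}

\section{Introduction}

Latent groups offer a parsimonious description of heterogeneous coefficients in a panel (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). The usual long panel theory shows that all $N$ units are classified correctly with probability approaching one, and then treats the groups as known. Dzemski and Okui (2021), henceforth DO, show that perfect classification can be dispensed with. In a model with group-specific intercepts and sub-exponential errors, they prove that \emph{kmeans} is root $NT$ consistent and asymptotically normal if the units whose variances exceed a multiple of $T/\log N$ number $o(\sqrt{N/T})$ and are not too noisy on average.

Their condition is only sufficient. They leave the extension to regressions open, and they suggest that a rate between root $N$ and root $NT$ obtains when the condition fails narrowly. It is also not clear from their result whether a bound on the number of noisy units is a requirement of \emph{kmeans} or of the estimation problem. In this paper we answer these questions.

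First, we bound the distance between \emph{kmeans} and least squares with known groups in a general linear regression. The bound needs only second moments. It allows weak serial dependence, arbitrary cross-sectional dependence and any relative growth of $N$ and $T$. The theorem of DO follows as a special case.

Second, we expand the \emph{kmeans} estimator into a centered term and an explicit bias. The remainder is negligible against the larger of the bias and the rate under known groups. This gives necessary and sufficient conditions for the root $NT$ rate and for a centered normal limit, and it gives the exact rate when the bias dominates.

Third, we show that the restriction to few noisy units can be removed by changing the estimator. We screen, cluster and weight the units on one half of the periods, estimate on the other half, and then swap the halves. The resulting estimator is as precise as generalized least squares with known groups and variances. It attains the root $NT$ rate if, say, one percent of each group has bounded variance, whatever the variances of the others. A matching lower bound identifies the variance profiles for which this rate is possible.

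That hard assignment biases cluster centers is classical (Bryant and Williamson, 1978). Pollard (1982) and, for fixed $T$, Bonhomme and Manresa (2015) derive normal limits around pseudo-true values. Lu and Zhou (2016) give error bounds for Lloyd's algorithm in sub-Gaussian mixtures. Serov, Balanov and Bendory (2026) study the population bias in homoscedastic Gaussian mixtures with equal weights and show that it is exponentially small when the noise is small. Nishi and Okui (2026) adopt the regime of DO, in which there is no first-order bias, for inference on unit-specific coefficients. They also describe work by Gonz\'alez-Casas\'us on bias-aware intervals in short panels. Our expansion covers general variance profiles on both sides of the point at which the bias starts to matter.

Group-specific variances are exploited by Rivero (2023) and Aguilar Loyo and Boot (2025). Yu, Gu and Volgushev (2024) use the precision of unit-level estimates for clustering. Splitting the periods between clustering and inference appears in Patton and Weller (2023), and swapping two halves to retain efficiency goes back at least to Schick (1986). Our estimator combines these ideas with a screening step. To our knowledge, efficiency with a non-vanishing share of unclassifiable units, and the harmonic mean criterion, are new.

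\section{Setting}

Unit $i\in\{1,\dots,N\}$ is a member of group $g_i^0\in\mathbb G=\{1,\dots,G\}$, and
\begin{align*}
y_{it}=x_{it}'\theta^0_{g_i^0}+\sigma_iv_{it},\qquad t=1,\dots,T,
\end{align*}
where $x_{it}\in\mathbb R^p$, $\sigma_i>0$, $\E v_{it}=0$ and $\E v_{it}^2=1$. The integers $G\ge2$ and $p$ are fixed and known. Regressors, variances and memberships are deterministic; strictly exogenous regressors are covered by conditioning. Apart from $G$ and $p$, every element of the model may depend on $(N,T)$. The model of DO is the case $x_{it}=1$. We stack coefficients as $\bt=(\theta_1',\dots,\theta_G')'$, write $v_i=(v_{i1},\dots,v_{iT})'$, and let $N_g$ be the size of group $g$.

The \emph{kmeans} estimator $(\hat{\mathbf g},\hat{\bt})$ minimizes $\sum_i\sum_t(y_{it}-x_{it}'\theta_{g_i})^2$ over $\mathbb G^N\times\mathbb R^{pG}$. Define
\begin{align*}
A_i=\frac1T\sum_{t=1}^Tx_{it}x_{it}',\qquad
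b_i=A_i^{-1}\frac1T\sum_{t=1}^Tx_{it}y_{it},\qquad
e_i=b_i-\theta^0_{g_i^0},\qquad \norm{z}_i^2=z'A_iz .
\end{align*}
The problem is equivalent to minimizing $Q(\mathbf g,\bt)=\sum_i\norm{b_i-\theta_{g_i}}_i^2$. We use only the following properties of the solution:
\begin{align}\label{eq:foc}
Q(\hat{\mathbf g},\hat{\bt})\le Q(\mathbf g^0,\bt^0),\qquad
\hat g_i\in\arg\min_g\norm{b_i-\hat\theta_g}_i,\qquad
\sum_{i:\hat g_i=g}A_i(b_i-\hat\theta_g)=0 .
\end{align}
DO minimize over a bounded set, but their proof also treats the estimates as cluster means, as in \eqref{eq:foc}.

Least squares with known groups gives the oracle estimator
\begin{align*}
\tilde\theta_g=H_g^{-1}\sum_{i:g_i^0=g}A_ib_i,\qquad H_g=\sum_{i:g_i^0=g}A_i .
\end{align*}
Finally, split the periods into $\cT_1=\{1,\dots,\lfloor T/2\rfloor\}$ and its complement $\cT_2$, and put $A_{ik}=T^{-1}\sum_{t\in\cT_k}x_{it}x_{it}'$.

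\section{Main results}

Limits are taken along an arbitrary sequence with $N,T\to\infty$. Throughout, $M$ is a fixed constant and $\norm\cdot$ is the Euclidean or operator norm. Let
\begin{align*}
\bar\sigma^2=\frac1N\sum_{i=1}^N\sigma_i^2,\qquad r=\frac{\bar\sigma}{\sqrt{NT}} .
\end{align*}
If the average variance is bounded then $r=O((NT)^{-1/2})$. We begin with conditions under which \emph{kmeans} is consistent.

\begin{assumption}\label{as:basic}
\begin{enumerate}[label=\roman*)]
\item The eigenvalues of $\E v_iv_i'$ are at most $M$ for all $i$.
\item $\bar\sigma^2=o(T)$.
\item The eigenvalues of $A_i$ lie in $[1/M,M]$ for all $i$.
\item $1/M\le\norm{\theta_g^0-\theta_h^0}\le M$ for all $g\ne h$.
\item $N_g\ge N/M$ for all $g$.
\end{enumerate}
\end{assumption}

Part i) permits weak serial dependence, and part iii) is trivial for $x_{it}=1$. The remaining parts correspond to Assumption 1 of DO.

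\begin{lemma}\label{lem:cons}
Under Assumption~\ref{as:basic}, the estimated groups can be labeled so that $\norm{\hat{\bt}-\bt^0}=o_p(1)$.
\end{lemma}

We keep this labeling from now on. For $\kappa\in(0,1)$ define
\begin{align*}
d_i=\frac12\min_{h\ne g_i^0}\norm{\theta_h^0-\theta^0_{g_i^0}}_i,\qquad
L_\kappa=\frac1N\sum_{i=1}^N\E\big[\norm{e_i}_i\,1(\norm{e_i}_i\ge\kappa d_i)\big].
\end{align*}

\begin{theorem}\label{th:upper}
Suppose that Assumption~\ref{as:basic} holds. For each fixed $\kappa\in(0,1)$,
\begin{align*}
\norm{\hat{\bt}-\tilde{\bt}}=O_p(L_\kappa)\qquad\text{and}\qquad L_\kappa=O(\bar\sigma^2/T).
\end{align*}
In particular, if $L_\kappa=o((NT)^{-1/2})$ for some $\kappa$, then $\sqrt{NT}(\hat{\bt}-\bt^0)$ inherits any limit distribution of $\sqrt{NT}(\tilde{\bt}-\bt^0)$.
\end{theorem}

To compare with DO, let $M_G$ be their lower bound on the distance between intercepts and let $\cI=\{i:\sigma_i\le(M_G/140)\sqrt{T/\log N}\}$. Their condition on the noisy units is equivalent to
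\begin{align}\label{eq:DO}
\#\cI^{\mathsf c}=o\big(\sqrt{N/T}\big)\qquad\text{and}\qquad
\#\cI^{\mathsf c}\sum_{i\in\cI^{\mathsf c}}\sigma_i^2=o(N).
\end{align}

\begin{lemma}\label{lem:DO}
Let $x_{it}=1$ and let Assumption~\ref{as:basic} hold. Suppose that the errors are independent over time and uniformly sub-exponential, that $\log N=o(T)$, that $\sum_{i\in\cI}\sigma_i^2=O(N\sqrt T)$, and that the second part of \eqref{eq:DO} holds. Then $L_{1/2}=o((NT)^{-1/2})$.
\end{lemma}

All of these hypotheses are implied by those of DO, whose other conditions are needed only to make the oracle estimator asymptotically normal. Theorem~\ref{th:upper} therefore contains their theorem, and the first part of \eqref{eq:DO} can be dropped.

For a converse we must control the units that lie close to a boundary between two clusters.

\begin{assumption}\label{as:exp}
\begin{enumerate}[label=\roman*)]
\item $\var(\sum_if_i(v_i))\le M\sum_i\var(f_i(v_i))$ for all square integrable $f_i(v_i)$.
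\item The eigenvalues of $A_{i1}$ and $A_{i2}$ are at least $1/M$ for all $i$.
\item There is a sequence $\omega\ge0$ with $\omega Nr\to0$ such that the following holds. For every $i$, $k$ and $a\in\mathbb R^p$ with $\sum_{t\in\cT_k}(x_{it}'a)^2=1$, almost surely,
\begin{align*}
P\bigg(\Big|\sum_{t\in\cT_k}(x_{it}'a)v_{it}-z\Big|\le u\ \bigg|\ (v_{is})_{s\notin\cT_k}\bigg)\le M(u+\omega)\quad\text{for all }z\in\mathbb R,\ u\ge0 .
\end{align*}
\end{enumerate}
\end{assumption}

Part i) holds for independent units and for independent blocks of bounded size. Part iii) holds with $\omega=0$ if the errors are independent over time with uniformly bounded densities. Indeed, a linear combination with unit coefficient norm of independent variables with densities at most $K$ has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015). It also holds with $\omega=0$ for Gaussian $v_i$ whose covariance eigenvalues are bounded away from zero. Discrete errors are allowed when $N\bar\sigma^2=o(T^2)$: with serial independence, bounded regressors and bounded third absolute moments, the Berry--Esseen theorem gives $\omega=T^{-1/2}$.

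Let $\gamma_i$ be the smallest minimizer of $g\mapsto\norm{b_i-\theta_g^0}_i$. This is the assignment of unit $i$ under the true coefficients. Define
\begin{align*}
\psi_{ig}=1(\gamma_i=g)A_i(b_i-\theta_g^0),\qquad
B_g=H_g^{-1}\sum_{i=1}^N\E\psi_{ig},\qquad
Z_g=H_g^{-1}\sum_{i=1}^N(\psi_{ig}-\E\psi_{ig}),
\end{align*}
and stack $B_g$ and $Z_g$ into $B$ and $Z$. The bias $B$ is an expectation at the true parameter, so that no pseudo-true value has to be computed.

\begin{theorem}\label{th:exp}
Suppose that Assumptions~\ref{as:basic} and \ref{as:exp} hold. Then $\E\norm Z^2=O(r^2)$ and
\begin{align}\label{eq:exp}
\hat{\bt}-\bt^0=Z+B+o_p(r+\norm B).
\end{align}
Moreover:
\begin{enumerate}[label=\roman*)]
\item For any sequence $\rho$ with $r=O(\rho)$, we have $\norm{\hat{\bt}-\bt^0}=O_p(\rho)$ if and only if $\norm B=O(\rho)$.
\item If $(\hat{\bt}-\bt^0)/r$ has a limit distribution with mean zero, then $\norm B=o(r)$. Conversely, if $\norm B=o(r)$, then it inherits any limit distribution of $Z/r$.
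\item Suppose in addition that
\begin{align}\label{eq:U}
\sum_{i=1}^N\E\big[\norm{e_i}^2\,1(\gamma_i\ne g_i^0)\big]=o(N^2r^2).
\end{align}
Then $\hat{\bt}-\tilde{\bt}=B+o_p(r+\norm B)$, and $\hat{\bt}-\tilde{\bt}=o_p(r)$ if and only if $\norm B=o(r)$.
\end{enumerate}
\end{theorem}

Thus, with bounded average variance, \emph{kmeans} is root $NT$ consistent exactly when $\sqrt{NT}\norm B$ is bounded. We call the property $\hat{\bt}-\tilde{\bt}=o_p(r)$ oracle equivalence. Condition \eqref{eq:U} says that misclassified units carry a vanishing share of the total variance. For serially independent errors with bounded third absolute moments, it holds if $\sum_i\sigma_i^2\min\{1,\sigma_i/\sqrt T\}=o(\sum_i\sigma_i^2)$.

To illustrate, let $G=2$, $x_{it}=1$ and $\theta_2^0-\theta_1^0=2d$ with $d>0$ fixed, and let the errors be independent standard normal with density $\phi$ and distribution function $\Phi$. Put $z_i=d\sqrt T/\sigma_i$ and
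\begin{align*}
P_g=\sum_{i:g_i^0=g}\Phi(-z_i),\qquad \Lambda=\sum_{i=1}^N\{\phi(z_i)/z_i-\Phi(-z_i)\}>0 .
\end{align*}
Since $\E[e_i1(e_i>d)]=d\phi(z_i)/z_i$, we find $N_1B_1=d(P_2-P_1-\Lambda)$ and $N_2B_2=d(P_2-P_1+\Lambda)$. Under Assumption~\ref{as:basic}, therefore,
\begin{align}\label{eq:gauss}
\norm B\asymp(|P_1-P_2|+\Lambda)/N .
\end{align}

Suppose first that $\sigma_i=\sigma$ for all $i$ and that $|N_1-N_2|/N$ is bounded away from zero. Then \eqref{eq:gauss} gives $\norm B/r\asymp\sqrt N\exp(-d^2T/(2\sigma^2))$. Oracle equivalence holds if and only if
\[
d^2T/\sigma^2-\log N\to\infty ,
\]
whereas \eqref{eq:DO} requires $d^2T/\sigma^2\ge4900\log N$.

Suppose next that $T=\lfloor N^\alpha\rfloor$, that $\lfloor N^\beta\rfloor$ units of group 1 have $\sigma_i^2=d^2T/(\lambda\log N)$, and that all other units have $\sigma_i=1$. Here $\alpha,\lambda\in(0,1)$ and $0<\beta\le1-\alpha$. Then $\bar\sigma^2\to1$ and $\norm B\asymp N^{\beta-1-\lambda/2}/\sqrt{\log N}$. Both root $NT$ consistency and oracle equivalence hold if and only if
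\[
\beta\le(1-\alpha+\lambda)/2 ,
\]
whereas \eqref{eq:DO} requires $\beta<(1-\alpha)/2$. For $\lambda\ge1-\alpha$, the number of noisy units may thus be of order $N/T$, the square of the order in \eqref{eq:DO}. Above the threshold the exact rate is $1/\norm B$. It lies between root $N$ and root $NT$ close to the threshold, as DO anticipated, and it is slower than root $N$ once $\beta>(1+\lambda)/2$.

We now turn to an estimator that is not subject to this threshold. Fix a cutoff $\tau=\tau_{N,T}$.
\begin{enumerate}[label=\arabic*.]
\item For each unit $i$ and half $k$, let $b_{ik}$ be the least squares coefficient and $\hat\sigma_{ik}^2$ the mean squared residual on $\cT_k$. Retain $b_{ik}$ if $0<\hat\sigma_{ik}^2\le\tau$.
\item Pool the retained points from both halves and form $G$ clusters by single linkage. That is, start from singletons and repeatedly merge the two clusters that contain the closest pair of points. Put $w_{ik}(g)=\hat\sigma_{ik}^{-2}$ if $b_{ik}$ is retained and falls in cluster $g$, and $w_{ik}(g)=0$ otherwise.
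\item Apply the weights from each half to the data in the other half:
\begin{align*}
\check\theta_g=\hat J_g^{-1}\sum_{i,k}w_{ik}(g)\sum_{t\notin\cT_k}x_{it}y_{it},\qquad
\hat J_g=\sum_{i,k}w_{ik}(g)\sum_{t\notin\cT_k}x_{it}x_{it}' .
\end{align*}
\end{enumerate}
If fewer than $G$ points are retained, the estimator is defined arbitrarily. The procedure runs in polynomial time and needs no starting values. Its benchmark is generalized least squares with known groups and variances,
\begin{align*}
\theta_g^*=J_g^{-1}\sum_{i:g_i^0=g}\sigma_i^{-2}\sum_{t=1}^Tx_{it}y_{it},\qquad J_g=T\sum_{i:g_i^0=g}\sigma_i^{-2}A_i .
\end{align*}
Let $W_g=\sum_{i:g_i^0=g}\sigma_i^{-2}$, so that $\us_g^2=N_g/W_g$ is the harmonic mean of the variances in group $g$.

\begin{assumption}\label{as:eff}
\begin{enumerate}[label=\roman*)]
\item The vectors $(v_{1t},\dots,v_{Nt})'$ are independent over $t$, and their covariance matrices have eigenvalues at most $M$. The $v_{it}^2$ are uniformly integrable over $i,t,N,T$.
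\item $\norm{x_{it}}\le M$, no group is empty, and Assumptions~\ref{as:basic}iv) and \ref{as:exp}ii) hold.
\item $\log N=o(T)$.
\item $\max_g\us_g^2=o(\tau)$ and $\tau=o(T/\log N)$.
\end{enumerate}
\end{assumption}

Part i) requires no moments beyond the second. Part iii) is weaker than the condition $(\log T)^2\log N=o(T)$ of DO. The variances are restricted only through their harmonic means in part iv). If a share $q$ of group $g$ has variance at most $s^2$, then $\us_g^2\le s^2/q$ regardless of the other units. In particular, $\bar\sigma^2$ may diverge at any speed.

\begin{theorem}\label{th:eff}
Suppose that Assumption~\ref{as:eff} holds. The clusters can be labeled so that, for every $g\in\mathbb G$,
\begin{align*}
J_g^{1/2}(\check\theta_g-\theta_g^*)=o_p(1)\qquad\text{and}\qquad
\norm{\check\theta_g-\theta_g^0}=O_p\big(\us_g/\sqrt{N_gT}\big).
\end{align*}
If the errors are also independent across units, then $\hat J_g^{1/2}(\check\theta_g-\theta_g^0)\overset{d}{\longrightarrow}\mathcal N(0,I_p)$.
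\end{theorem}

For independent Gaussian errors, $J_g^{-1}$ is the Cram\'er--Rao bound with known groups and variances. In the intercept model with independent units, the arithmetic mean of the variances that appears in the limit distribution of DO is replaced by the harmonic mean, which is never larger. The rate in Theorem~\ref{th:eff} cannot be improved, and this yields the following characterization.

\begin{corollary}\label{cor:iff}
Suppose that Assumptions~\ref{as:basic}v) and \ref{as:eff}i)--iii) hold. If $\max_g\us_g^2=O(1)$, then $\check{\bt}$ with $\tau=\sqrt{T/\log N}$ is root $NT$ consistent. If $\max_g\us_g^2$ is unbounded and the errors are independent standard normal, then no estimator is root $NT$ consistent uniformly over a fixed-radius neighborhood of $\bt^0$, even if it uses the true groups and variances.
\end{corollary}

The positive statement holds along arbitrary sequences of coefficients that satisfy the assumptions, and is therefore uniform as well.

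\section{Conclusion}

Misclassification limits \emph{kmeans} through an explicit bias, whose size decides whether the root $NT$ rate and the centered normal limit obtain. The estimation problem itself is much less demanding. Bounded harmonic means of the variances are enough for the root $NT$ rate, and not knowing the groups and variances then costs nothing to first order.

Our results assume a known number of separated groups and strictly exogenous regressors. Theorems~\ref{th:exp} and \ref{th:eff} restrict cross-sectional dependence differently from DO, and Theorem~\ref{th:exp} uses an anti-concentration condition that they do not need. We have not extended Theorem~\ref{th:eff} to serially dependent errors.

\appendix
\section{Appendix: Mathematical proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $i$, $N$ or $T$ and may change from line to line. Put $s_i=\sigma_i/\sqrt T$, so that $\sum_is_i^2=N^2r^2=N\bar\sigma^2/T$. Write $e_i=e_{i1}+e_{i2}$ with $e_{ik}=\sigma_iA_i^{-1}T^{-1}\sum_{t\in\cT_k}x_{it}v_{it}$. Under Assumption~\ref{as:basic}, the norms $\norm\cdot_i$ are uniformly equivalent to $\norm\cdot$, we have $d_i\ge c$, and
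\begin{align}\label{eq:mom}
\E\norm{e_i}^2\le Cs_i^2,\qquad \E\norm{e_{ik}}^2\le Cs_i^2 .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
The argument follows Bonhomme and Manresa (2015). By the triangle inequality, \eqref{eq:foc} and \eqref{eq:mom},
\begin{align*}
\sum_i\norm{\theta^0_{g_i^0}-\hat\theta_{\hat g_i}}_i^2\le2Q(\mathbf g^0,\bt^0)+2Q(\hat{\mathbf g},\hat{\bt})\le4\sum_i\norm{e_i}_i^2=o_p(N).
\end{align*}
For every $g$, the left-hand side is at least $cN_g\min_h\norm{\theta_g^0-\hat\theta_h}^2$. Hence each $\theta_g^0$ is within $o_p(1)$ of some $\hat\theta_h$. By separation, these indices $h$ are distinct with probability approaching one, and they define the labeling.
\end{proof}

\begin{lemma}\label{lem:class}
Let Assumption~\ref{as:basic} hold and fix $\kappa\in(0,1)$. If $\gamma_i\ne g_i^0$, then $\norm{e_i}_i\ge\kappa d_i$. With probability approaching one, the same inequality holds for all $i$ with $\hat g_i\ne g_i^0$.
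\end{lemma}

\begin{proof}
Suppose that $\max_g\norm{\theta_g-\theta_g^0}_i\le(1-\kappa)d_i$ and $\norm{e_i}_i<\kappa d_i$. Then $\norm{b_i-\theta_{g_i^0}}_i<d_i$, while for $h\ne g_i^0$,
\[
\norm{b_i-\theta_h}_i>2d_i-\kappa d_i-(1-\kappa)d_i=d_i .
\]
So $g_i^0$ is the unique nearest group. The condition on $\bt$ holds for $\bt=\bt^0$. By Lemma~\ref{lem:cons} and $d_i\ge c$, it holds for $\bt=\hat{\bt}$ and all $i$ simultaneously with probability approaching one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By the normal equations in \eqref{eq:foc} and the definition of $\tilde\theta_g$,
\begin{align*}
H_g(\hat\theta_g-\tilde\theta_g)=\sum_i\{1(\hat g_i=g)-1(g_i^0=g)\}A_i(b_i-\hat\theta_g).
\end{align*}
By Lemmas~\ref{lem:cons} and \ref{lem:class}, with probability approaching one every nonzero summand has $\norm{e_i}_i\ge\kappa d_i\ge c$ and $\norm{b_i-\hat\theta_g}\le\norm{e_i}+M+1\le C\norm{e_i}_i$. Since $\norm{H_g^{-1}}\le C/N$, on this event
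\begin{align*}
\norm{\hat\theta_g-\tilde\theta_g}\le\frac CN\sum_i\norm{e_i}_i\,1(\norm{e_i}_i\ge\kappa d_i).
\end{align*}
Markov's inequality gives the first claim. The second follows from \eqref{eq:mom}, because each summand is at most $\norm{e_i}_i^2/(\kappa d_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:DO}]
By the Cauchy--Schwarz inequality, the contribution of $\cI^{\mathsf c}$ to $L_{1/2}$ is at most
\begin{align*}
\frac1N\sum_{i\in\cI^{\mathsf c}}s_i\le\frac1{\sqrt{NT}}\bigg(\frac{\#\cI^{\mathsf c}}N\sum_{i\in\cI^{\mathsf c}}\sigma_i^2\bigg)^{1/2}=o\big((NT)^{-1/2}\big).
\end{align*}
For $i\in\cI$, the event $|e_i|\ge d_i/2\ge M_G/4$ implies $|T^{-1/2}\sum_tv_{it}|\ge35\sqrt{\log N}$. Bernstein's inequality states that $P(|T^{-1/2}\sum_tv_{it}|\ge x)\le2\exp\{-x^2/(2+Cx/\sqrt T)\}$. As $\log N=o(T)$, the event eventually has probability at most $N^{-4}$. Since $\E e_i^4\le Cs_i^4$,
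\[
\E\big[|e_i|1(|e_i|\ge d_i/2)\big]\le C\,\E\big[e_i^21(|e_i|\ge d_i/2)\big]\le Cs_i^2N^{-2}.
\]
The contribution of $\cI$ is therefore $O(N^{-2}T^{-1/2})$.
\end{proof}

The next lemma bounds the weight of the units near a boundary, uniformly in the width of the strip. Choose $c_0>0$ such that $\norm{e_i}_i\ge d_i/2$ implies $\norm{e_i}\ge c_0$. Let $\ell_{igh}=\norm{b_i-\theta_g^0}_i^2-\norm{b_i-\theta_h^0}_i^2$ and, for $u\ge0$,
\begin{align*}
D_i(u)=\norm{e_i}\,1\Big(\norm{e_i}\ge c_0,\ \min_{g\ne h}|\ell_{igh}|\le u\norm{e_i}\Big),\qquad D(u)=\frac1N\sum_iD_i(u).
\end{align*}

\begin{lemma}\label{lem:strip}
Under Assumptions~\ref{as:basic} and \ref{as:exp}, $\sup_{u\ge0}D(u)/(r+u)=o_p(1)$.
\end{lemma}

\begin{proof}
We have $\norm{e_i}\le2\norm{e_{ik}}$ for at least one $k$. Hence
\begin{align}\label{eq:split}
D_i(u)\le\sum_{k=1}^2\sum_{g\ne h}2\norm{e_{ik}}\,1(\norm{e_{ik}}\ge c_0/2)\,1(|\ell_{igh}|\le2u\norm{e_{ik}}).
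\end{align}
Fix $k$ and $g\ne h$, and condition on $(v_{it})_{t\in\cT_k}$, which determines $e_{ik}$. Up to a deterministic constant, $\ell_{igh}=2(\theta_h^0-\theta_g^0)'A_ie_i$. Conditionally, $\ell_{igh}$ is therefore a constant plus
\[
\frac{2\sigma_i}T\sum_{t\notin\cT_k}x_{it}'(\theta_h^0-\theta_g^0)\,v_{it}.
\]
By separation and Assumption~\ref{as:exp}ii), the coefficient vector of this sum has Euclidean norm at least $cs_i$. By Assumption~\ref{as:exp}iii), the last indicator in \eqref{eq:split} has conditional expectation at most $C(u\norm{e_{ik}}/s_i+\omega)$. Using $\norm{e_{ik}}1(\norm{e_{ik}}\ge c_0/2)\le2\norm{e_{ik}}^2/c_0$ and \eqref{eq:mom}, we obtain $\E D_i(u)\le C(us_i+\omega s_i^2)$. Averaging over $i$ gives
\begin{align*}
\E D(u)\le\epsilon\,(u+r),\qquad\text{where }\epsilon=C(\bar\sigma/\sqrt T+\omega Nr)\to0 .
\end{align*}
By Assumption~\ref{as:exp}i), also $\var D(u)\le MN^{-2}\sum_i\E\norm{e_i}^2\le Cr^2$ for all $u$.

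Fix $\eta>0$ and let $u_j=2^jr$ for $j\ge0$. Eventually $\E D(u_j)\le2\epsilon u_j\le\eta u_j/2$ for all $j$. The inequalities of Markov and Chebyshev then give
\begin{align*}
\sum_{j\ge0}P\big(D(u_j)>\eta u_j\big)\le\sum_{j\ge0}\min\{2\epsilon/\eta,\ C\eta^{-2}4^{-j}\},
\end{align*}
which vanishes by dominated convergence. For each $u\ge0$ there is $j$ with $u\le u_j\le2(r+u)$, and $D$ is nondecreasing. Thus, with probability approaching one, $D(u)\le2\eta(r+u)$ for all $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
If $\gamma_i=g$, then $\norm{b_i-\theta_g^0}_i\le\norm{e_i}_i$. Hence $\norm{\psi_{ig}}\le C\norm{e_i}$. Applying Assumption~\ref{as:exp}i) to each coordinate gives $\E\norm Z^2\le Cr^2$.

Let $\hat\Delta=\norm{\hat{\bt}-\bt^0}$ and $\hat H_g=\sum_{i:\hat g_i=g}A_i$. We work on the event that $\hat\Delta\le1$ and that the conclusion of Lemma~\ref{lem:class} holds with $\kappa=1/2$. Its probability tends to one. On this event, $\hat g_i=\gamma_i=g_i^0$ unless $\norm{e_i}\ge c_0$. By \eqref{eq:mom},
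\begin{align}\label{eq:H}
\norm{\hat H_g-H_g}\le C\sum_i1(\norm{e_i}\ge c_0)=O_p(N\bar\sigma^2/T)=o_p(N).
\end{align}
The normal equations can be written as
\begin{align*}
\hat H_g(\hat\theta_g-\theta_g^0)=\sum_i\psi_{ig}+F_g,\qquad
F_g=\sum_i\{1(\hat g_i=g)-1(\gamma_i=g)\}A_i(b_i-\theta_g^0).
\end{align*}
Consider a unit with $\hat g_i\ne\gamma_i$. It has $\norm{e_i}\ge c_0$, so for every $h\in\mathbb G$,
\begin{align*}
\norm{b_i-\theta_h^0}\le C\norm{e_i}\qquad\text{and}\qquad
\big|\norm{b_i-\hat\theta_h}_i^2-\norm{b_i-\theta_h^0}_i^2\big|\le C\hat\Delta\norm{e_i}.
\end{align*}
The difference $\ell_{i\hat g_i\gamma_i}$ is nonnegative, and it becomes nonpositive when $\bt^0$ is replaced by $\hat{\bt}$. Hence $|\ell_{i\hat g_i\gamma_i}|\le C\hat\Delta\norm{e_i}$. It follows that $\norm{F_g}\le CN\,D(C\hat\Delta)$. By Lemma~\ref{lem:strip} and \eqref{eq:H},
\begin{align*}
\norm{\hat{\bt}-\bt^0-Z-B}\le o_p(1)\,(r+\hat\Delta).
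\end{align*}
With probability approaching one, this gives $\hat\Delta\le2\norm Z+2\norm B+r$. So $\hat\Delta=O_p(r+\norm B)$, and \eqref{eq:exp} follows.

\emph{Part i).} Sufficiency is immediate from \eqref{eq:exp}. Conversely, \eqref{eq:exp} implies $\norm B\le2\hat\Delta+2\norm Z+r$ with probability approaching one. If $\hat\Delta=O_p(\rho)$, the deterministic sequence $\norm B/\rho$ is therefore bounded.

\emph{Part ii).} Suppose that $(\hat{\bt}-\bt^0)/r\overset{d}{\to}Y$ with $\E Y=0$. By part i), $B/r$ is bounded. Along any subsequence on which $B/r\to\beta$, \eqref{eq:exp} gives $Z/r\overset{d}{\to}Y-\beta$. Now $Z/r$ is centered and bounded in $L_2$, hence uniformly integrable, so $\beta=\E Y=0$. The converse follows directly from \eqref{eq:exp}.

\emph{Part iii).} Let $\xi_{ig}=\psi_{ig}-1(g_i^0=g)A_ie_i$. Then $\norm{\xi_{ig}}\le C\norm{e_i}1(\gamma_i\ne g_i^0)$ and
\[
Z_g-(\tilde\theta_g-\theta_g^0)=H_g^{-1}\sum_i(\xi_{ig}-\E\xi_{ig}).
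\]
By Assumption~\ref{as:exp}i) and \eqref{eq:U}, the second moment of this expression is $o(r^2)$. With \eqref{eq:exp} we obtain $\hat{\bt}-\tilde{\bt}=B+o_p(r+\norm B)$. This is $o_p(r)$ if $\norm B=o(r)$. It also implies $\norm B\le2\norm{\hat{\bt}-\tilde{\bt}}+o_p(r)$ with probability approaching one, which gives the converse.
\end{proof}

The last lemma shows that a small residual variance certifies an accurate unit-level estimate, simultaneously for all units. Let $n_k=\#\cT_k$ and $m_{ik}=n_k^{-1}\sum_{t\in\cT_k}v_{it}^2$.

\begin{lemma}\label{lem:self}
Suppose that Assumption~\ref{as:eff}i)--iii) holds. Then $\max_{i,k}\E|m_{ik}-1|\to0$. Moreover, there is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which, for all $i$ and $k$,
\begin{align*}
m_{ik}\ge\frac12,\qquad
\Big(1-\frac{C\log N}T\Big)m_{ik}\le\frac{\hat\sigma_{ik}^2}{\sigma_i^2}\le m_{ik},\qquad
\norm{b_{ik}-\theta^0_{g_i^0}}^2\le C\hat\sigma_{ik}^2\frac{\log N}T .
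\end{align*}
\end{lemma}

\begin{proof}
Truncating $v_{it}^2$ at a level $\nu$ gives $\E|m_{ik}-1|\le\nu/\sqrt{n_k}+2\sup\E(v_{it}^2-\nu)_+$. The first claim follows from uniform integrability. Now fix $\nu$ such that $\E\min\{v_{it}^2,\nu\}\ge3/4$ always. By Hoeffding's inequality,
\[
P\big(\min_{i,k}m_{ik}<1/2\big)\le2N\exp\{-\lfloor T/2\rfloor/(8\nu^2)\}\to0 .
\]

We next derive a self-normalized bound, using the method of mixtures of de la Pe\~na, Klass and Lai (2004) with the normalizer of Bercu and Touati (2008). Fix $i$ and $k$, and let $\xi_t$ be a fixed coordinate of $x_{it}v_{it}$. Put
\[
S=\sum_{t\in\cT_k}\xi_t,\qquad V=\sum_{t\in\cT_k}(\xi_t^2+\E\xi_t^2)\le M^2T(m_{ik}+1).
\]
The inequality $\exp(x-x^2/2)\le1+x+x^2/2$ holds for all real $x$. Together with independence over $t$, it gives $\E\exp(\lambda S-\lambda^2V/2)\le1$ for all $\lambda\in\mathbb R$. Integrating over $\lambda\sim\mathcal N(0,1/T)$ yields
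\[
\E\bigg[\Big(\frac T{T+V}\Big)^{1/2}\exp\Big(\frac{S^2}{2(T+V)}\Big)\bigg]\le1 .
\]
By the Cauchy--Schwarz inequality, $\E\exp\{S^2/(4(T+V))\}\le\{\E(1+V/T)^{1/2}\}^{1/2}\le C$. Hence $P(S^2>8(T+V)\log N)\le CN^{-2}$.

Let $\zeta_{ik}=T^{-1}\sum_{t\in\cT_k}x_{it}v_{it}$. By a union bound over $2pN$ coordinates, there is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which $m_{ik}\ge1/2$ and $\norm{\zeta_{ik}}^2\le Cm_{ik}\log N/T$ for all $i,k$. Least squares algebra gives
\begin{align*}
\frac{\hat\sigma_{ik}^2}{\sigma_i^2}=m_{ik}-\frac T{n_k}\zeta_{ik}'A_{ik}^{-1}\zeta_{ik},\qquad
b_{ik}-\theta^0_{g_i^0}=\sigma_iA_{ik}^{-1}\zeta_{ik}.
\end{align*}
The first identity proves the bounds on $\hat\sigma_{ik}^2/\sigma_i^2$. These imply $\sigma_i^2m_{ik}\le2\hat\sigma_{ik}^2$ eventually, and the second identity then proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
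\emph{Weights.} Let $R_{ik}=\sigma_i^2/\hat\sigma_{ik}^2$ if $b_{ik}$ is retained and $R_{ik}=0$ otherwise. This is a function of the errors in $\cT_k$ alone. We claim that
\begin{align}\label{eq:Ugk}
U_{gk}=\frac1{W_g}\sum_{i:g_i^0=g}\sigma_i^{-2}(R_{ik}-1)^2=o_p(1).
\end{align}
On $\mathcal E$, eventually $0\le R_{ik}\le4$. The units with $\sigma_i^2>\tau/2$ then contribute at most $18N_g/(\tau W_g)=18\us_g^2/\tau=o(1)$ to $U_{gk}$. Now let $\sigma_i^2\le\tau/2$ and $\eta\in(0,1/2)$. On $\mathcal E\cap\{|m_{ik}-1|\le\eta\}$, the point $b_{ik}$ is retained and $|R_{ik}-1|\le C(\eta+\log N/T)$. Therefore
\[
\E[(R_{ik}-1)^21_{\mathcal E}]\le C(\eta+\log N/T)^2+9\,\E|m_{ik}-1|/\eta .
\]
As $\eta$ is arbitrary, Lemma~\ref{lem:self} shows that the left-hand side vanishes uniformly over these units. Thus $\E[U_{gk}1_{\mathcal E}]\to0$, which proves \eqref{eq:Ugk}.

\emph{Clusters.} If no point of group $g$ is retained, then $U_{gk}=1$. By \eqref{eq:Ugk}, every group is therefore represented with probability approaching one. On $\mathcal E$, every retained point lies within $(C\tau\log N/T)^{1/2}=o(1)$ of the coefficient of its own group. By separation, all distances within a group are then smaller than all distances between groups, and single linkage returns the true partition of the retained points. Labeling the clusters accordingly, with probability approaching one,
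\begin{align}\label{eq:w}
w_{ik}(g)=1(g_i^0=g)\,\sigma_i^{-2}R_{ik}\qquad\text{for all }i,k,g .
\end{align}

\emph{Estimation.} The eigenvalues of $J_g/(TW_g)$ lie in $[c,C]$. Under \eqref{eq:w}, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:J}
\norm{\hat J_g-J_g}\le CT\sum_k\sum_{i:g_i^0=g}\sigma_i^{-2}|R_{ik}-1|\le CTW_g\sum_kU_{gk}^{1/2}=o_p(TW_g).
\end{align}
Moreover, $J_g(\theta_g^*-\theta_g^0)=Y_0$ and, under \eqref{eq:w}, $\hat J_g(\check\theta_g-\theta_g^0)=Y_0+Y_1+Y_2$, where
\begin{align*}
Y_0=\sum_{t=1}^T\sum_{i:g_i^0=g}\sigma_i^{-1}x_{it}v_{it},\qquad
Y_k=\sum_{t\notin\cT_k}\sum_{i:g_i^0=g}(R_{ik}-1)\sigma_i^{-1}x_{it}v_{it},\quad k=1,2 .
\end{align*}
Let $\mathcal F_k$ be generated by the errors of all units in $\cT_k$. The $R_{ik}$ are $\mathcal F_k$-measurable, and the errors $v_{it}$ with $t\notin\cT_k$ are independent of $\mathcal F_k$. Assumption~\ref{as:eff}i) therefore yields
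\[
\E\norm{Y_0}^2\le CTW_g,\qquad \E\big[\norm{Y_k}^2\mid\mathcal F_k\big]\le CTW_gU_{gk}.
\]
For $\eta>0$ and $k=1,2$, it follows that $P(\norm{Y_k}>\eta\sqrt{TW_g})\le\E\min\{1,CU_{gk}/\eta^2\}\to0$. Together with \eqref{eq:J}, this shows that
\[
\theta_g^*-\theta_g^0=O_p\big((TW_g)^{-1/2}\big),\qquad
\check\theta_g-\theta_g^*=o_p\big((TW_g)^{-1/2}\big).
\]
Since $W_g=N_g/\us_g^2$, the first two claims follow.

Under cross-sectional independence, $J_g^{-1/2}Y_0$ has identity covariance matrix and is a linear combination of independent $v_{it}$. Each coefficient vector has squared norm at most $C\sigma_i^{-2}/(TW_g)\le C/T$. Uniform integrability then implies the Lindeberg condition, so $J_g^{-1/2}Y_0\overset{d}{\to}\mathcal N(0,I_p)$. By \eqref{eq:J}, $\hat J_g^{1/2}J_g^{-1/2}\overset{p}{\to}I_p$, and Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
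If $\max_g\us_g^2=O(1)$, then $\tau=\sqrt{T/\log N}$ satisfies Assumption~\ref{as:eff}iv), and Theorem~\ref{th:eff} applies.

For the converse we use Le Cam's two-point method. Choose $g$ and a subsequence along which $\us_g\to\infty$. Fix $\eta\in(0,1/(2M)]$ smaller than the radius of the neighborhood. Let $\bt^1$ be obtained from $\bt^0$ by adding to $\theta_g^0$ a vector $a$ of length
\[
\delta=\min\{\us_g/\sqrt{N_gT},\ \eta\}.
\]
The two Gaussian distributions of the data have the same covariance matrix, and their squared Mahalanobis distance is $a'J_ga\le M^2TW_g\delta^2\le M^2$. By the Neyman--Pearson lemma, the two error probabilities of any test between them sum to at least $2\Phi(-M/2)$.

The vector $\theta_g^1$ is at distance at least $\delta$ from every $\theta_h^0$. Hence no estimate is at distance less than $\delta/2$ from both $\bt^0$ and $\bt^1$, even after relabeling. Every estimator therefore has an error of at least $\delta/2$, with probability at least $\Phi(-M/2)$, under one of the two parameter values. Since $\sqrt{NT}\delta\to\infty$ along the subsequence, the claim follows.
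\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aguilar Loyo, J. and T. Boot (2025). Grouped heterogeneity in linear panel data models with heterogeneous error variances. \emph{Journal of Business \& Economic Statistics} 43.
\item Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.
\item Bryant, P. and J. A. Williamson (1978). Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika} 65.
\item de la Pe\~na, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32.
\item Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203. Conditions are quoted from arXiv:2008.04708 (August 2020).
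\item Lu, Y. and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\item Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item Patton, A. J. and B. M. Weller (2023). Testing for unobserved heterogeneity via k-means clustering. \emph{Journal of Business \& Economic Statistics} 41.
\item Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Annals of Probability} 10.
\item Rivero, J. A. (2023). Unobserved grouped heteroskedasticity and fixed effects. arXiv:2310.14068.
\item Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14.
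\item Serov, V., A. Balanov and T. Bendory (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
\item Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84.
\item Yu, L., J. Gu and S. Volgushev (2024). Spectral clustering with variance information for group structure estimation in panel data. \emph{Journal of Econometrics} 241.
\end{list}

\end{document}
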